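# Finite Mixture Posteriors for Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The posterior distribution of a normalized random measure with independent increments (NRMI) is known to be a mixture of a continuum of NRMIs, indexed by a latent variable. We show that finitely many suffice up to a total variation error ε, and we study how many are needed. For every NRMI the latent variable can be confined to a geometric lattice, with a relative error bound that depends on neither the prior nor the data. For $n$ observations drawn from the model, $O(\sqrt n)$ components then suffice. Next we take smooth, regularly varying intensities of index $\sigma\in(0,1)$ and samples with $k=o(n)$ distinct values, $k$ being at least of the order predicted by the prior. If the sample splits into two non-negligible groups with no common value, the least number of components has exact order $\sqrt{n/k}$, even when arbitrary NRMIs may serve as components. If the groups are asymptotically equal in size, this number is equivalent to $(2\sigma)^{-1}\sqrt{n/k}\,\log(1/\varepsilon)$ as $n\to\infty$ and then $\varepsilon\to0$. Finally, for self-decomposable intensities and data from the model, an integral test decides whether the distance from the posterior to the class of NRMIs tends to zero or to one.

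*Key words:* Bayesian Nonparametrics, completely random measure, conjugacy, finite mixture, normalized random measure, posterior distribution, total variation

## 1. Introduction

A non-parametric prior is useful to the extent that its posterior can be described. For the Dirichlet process of Ferguson (1973), the posterior is just another Dirichlet process. Replacing the underlying Gamma process by other completely random measures, as in Kingman (1975), leads to the NRMIs of Regazzini *et al.* (2003). These include the normalized inverse-Gaussian and generalized Gamma processes of Lijoi *et al.* (2005, 2007). The price of this flexibility is conjugacy, which James *et al.* (2006) showed to hold, among homogeneous NRMIs, only for the Dirichlet process. James *et al.* (2009) then established a conditional substitute: given a continuous latent variable $U_n$, the posterior is again an NRMI. Their theorem remains the standard description of these posteriors (see Lijoi *et al.*, 2026).

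Later work has mostly followed two lines. The first enlarges the class of priors and keeps continuous latent variables. It covers hierarchical models (Camerlenghi *et al.*, 2019; Catalano & Del Sole, 2025), finitely many atoms (Argiento & De Iorio, 2022) and interacting atoms (Beraha *et al.*, 2024). The second studies large samples through predictive probabilities (Arbel & Favaro, 2021), consistency and Gaussian limits (Zhang & Hu, 2022), or Wasserstein distances (Catalano & Lavenant, 2025). Neither line says how much of the continuum of components is really needed. Here we address this question in total variation, so that all posterior probabilities are controlled at once. We give a finite version of the theorem of James *et al.* (2009) that holds for every NRMI. Under regularity conditions we find the optimal number of components, with its constant when the sample admits a balanced split. For self-decomposable intensities we characterize the priors for which one component is asymptotically enough.

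Several ingredients are borrowed. The quadrature behind theorem 1 is the trapezoidal approximation of powers by exponential sums (Beylkin & Monzón, 2010; Trefethen & Weideman, 2014). Bounding the order of a mixture through low-rank approximation of trigonometric moments is an idea of Ma *et al.* (2024), who treat Gaussian location mixtures up to constant factors. In our problem the competing components belong to no parametric family, and the constant has to be tracked. That the small weights may reveal the total mass is familiar for stable processes (Pitman, 2003), and our integral test is in the tradition of Kakutani (1948) and Shepp (1965).

### 1.1. Preliminaries

Let $\mathbb X$ be a Polish space and $H$ a non-atomic, σ-finite measure on it. Let $\tilde N$ be a Poisson random measure on $\mathbb R^+\times\mathbb X$ with intensity $\nu(\mathrm ds,\mathrm dx)=\rho(\mathrm ds\,|\,x)H(\mathrm dx)$, and put
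$$\tilde\mu(B)=\int_{\mathbb R^+\times B}s\,\tilde N(\mathrm ds,\mathrm dx),\qquad T=\tilde\mu(\mathbb X),\qquad \psi(u)=\int(1-\mathrm e^{-us})\,\nu(\mathrm ds,\mathrm dx).$$
We assume that ν has infinite mass, that ψ is finite and that $T$ has a density. The last condition is automatic when the $\rho(\cdot\,|\,x)$ have densities. The prior is the law of the NRMI $\tilde P=\tilde\mu/T$. Data are *drawn from the model* if $X_1,X_2,\dots$ are i.i.d. from $\tilde P$, given $\tilde\mu$.

Suppose that $\boldsymbol X=(X_1,\dots,X_n)$ has distinct values $Y_1,\dots,Y_k$, with frequencies $n_1,\dots,n_k$. Define $\tau_j(u\,|\,x)=\int s^j\mathrm e^{-us}\rho(\mathrm ds\,|\,x)$ and
$$\ell(v)=nv-\psi(\mathrm e^v)+\sum_{i=1}^k\log\tau_{n_i}(\mathrm e^v\,|\,Y_i).\tag{1}$$
We call the sample *admissible* if $0<\int\mathrm e^{\ell}<\infty$, which holds almost surely under the model. We then set $f_n=\mathrm e^\ell/\int\mathrm e^\ell$.

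For $u=\mathrm e^v$, let $M_{n,v}$ be the law of $\tilde\mu^{(u)}+\sum_iJ_i\delta_{Y_i}$. Here the summands are independent, $\tilde\mu^{(u)}$ is completely random with intensity $\mathrm e^{-us}\nu(\mathrm ds,\mathrm dx)$, and $J_i$ has law proportional to $s^{n_i}\mathrm e^{-us}\rho(\mathrm ds\,|\,Y_i)$. Theorem 1 and proposition 1 of James *et al.* (2009) state that the posterior law of $\tilde\mu$ is
$$M_n=\int_{\mathbb R}M_{n,v}\,f_n(v)\,\mathrm dv.\tag{2}$$
The mixing variable is $V_n=\log U_n$, whose posterior density is $f_n$. We always use the version (2) of the posterior. The images of $M_n$ and $M_{n,v}$ under normalization are denoted by $\Pi_n$ and $\Pi_{n,v}$.

### 1.2. Finite mixtures of NRMIs

As approximating components we admit NRMIs in the widest sense. By an *NRMI law* we mean the law of $\tilde\xi/\tilde\xi(\mathbb X)$, where $\tilde\xi$ is any completely random measure with $0<\tilde\xi(\mathbb X)<\infty$ almost surely. It may have fixed atoms and a deterministic part, and it may depend on the data in any way. Each $\Pi_{n,v}$ is an NRMI law. With $\|Q-Q'\|=\sup_E|Q(E)-Q'(E)|$, define
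$$d_n(m)=\inf\{\|\Pi_n-Q\|:\ Q\text{ is a mixture of at most }m\text{ NRMI laws}\},$$
$$N_n(\varepsilon)=\min\{m\ge1:\ d_n(m)\le\varepsilon\}.$$
For the Dirichlet process $N_n(\varepsilon)=1$. Finiteness here concerns the number of NRMIs, each of which may have infinitely many atoms. It thus differs from the finite-atom representations of Mena *et al.* (2026).

### 1.3. Outline of the paper

Section 2 contains the finite version of (2). In section 3 we bound $N_n(\varepsilon)$ from both sides and specialize the bounds to regularly varying intensities. Section 4 deals with asymptotic conjugacy, and section 5 collects some final comments. All proofs are deferred to the Appendix.

## 2. Finite mixture posteriors for NRMIs

Our first result shows that a lattice of values of $V_n$ reproduces the posterior probability of every event, however small, up to a prescribed factor. It requires no further condition on the intensity.

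**Theorem 1**

*Let $\tilde P$ be an NRMI and $\boldsymbol X$ an admissible sample. Fix $L>0$ and put $h=\pi/\sqrt{L\max(n,L)}$ and $\Delta=1/\sinh L$.*

(i) *For every $c\in\mathbb R$,*
$$(1-\Delta)M_n\ \le\ \sum_{v\in c+h\mathbb Z}hf_n(v)\,M_{n,v}\ \le\ (1+\Delta)M_n.$$

(ii) *Suppose that $f_n$ gives mass at least $1-\eta>0$ to an interval of length $w$. Then there are $m\le1+w/h$ points $v_1,\dots,v_m$ of one such lattice for which*
$$M_n=\sum_{j=1}^m\frac{hf_n(v_j)}{1+\Delta}\,M_{n,v_j}+M',$$
*where $M'$ is a non-negative measure of mass at most $\Delta+\eta$. In particular, $d_n(m)\le\Delta+\eta$.*

(iii) *If the data are drawn from the model then, for each $\varepsilon>0$, $N_n(\varepsilon)=O(\sqrt n)$ almost surely.*

As $L\to\infty$, the sum in (i) turns into the integral (2). Part (ii) says that, outside an event of probability at most $\Delta+\eta$, a posterior draw comes exactly from one of $m$ explicit completely random measures. Two examples will accompany us through the paper.

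*Example 1.* The generalized Gamma NRMI has
$$\rho(\mathrm ds\,|\,x)=\frac{s^{-1-\sigma}\mathrm e^{-\beta s}}{\Gamma(1-\sigma)}\,\mathrm ds,\qquad H(\mathbb X)=\vartheta<\infty,$$
with $0<\sigma<1$ and $\beta>0$. The value $\sigma=1/2$ gives the normalized inverse-Gaussian process. The $j$th component in theorem 1 is a generalized Gamma measure with rate $\beta+\mathrm e^{v_j}$, plus independent Gamma jumps with the same rate and shapes $n_i-\sigma$.

*Example 2.* The extended Gamma NRMI has $\rho(\mathrm ds\,|\,x)=s^{-1}\mathrm e^{-\beta(x)s}\mathrm ds$, where $\int\log(1+1/\beta)\,\mathrm dH<\infty$. The measure $H$ may be infinite. The $j$th component is again extended Gamma, with parameters $H+\sum_in_i\delta_{Y_i}$ and $\beta+\mathrm e^{v_j}$.

## 3. The number of components

One might hope to do much better with components outside the family $\Pi_{n,v}$. To rule this out we need a feature shared by all NRMI laws. From now on we assume that

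**(M)** $\rho(\mathrm ds\,|\,x)=\theta(s,x)\,\mathrm ds/s$, where θ is finite and non-increasing in $s$.

We call such intensities self-decomposable, and set
$$D=\int_{\mathbb X}\int_0^\infty\Big(\sqrt{\theta(s,x)}-\sqrt{\theta(2s,x)}\Big)^2\,\frac{\mathrm ds}{s}\,H(\mathrm dx).\tag{3}$$
When $D=\infty$, the normalization can be undone by a procedure that preserves independence under every competitor.

**Proposition 1**

*Assume (M) and $D=\infty$. For every Borel set $B$ there is a measurable function $T_B$ on the probability measures on $\mathbb X$ such that*

(i) *for every admissible sample, $T_B(\tilde P)=\tilde\mu(B)$ almost surely under $M_n$;*

(ii) *$T_B$ and $T_{B^c}$ are independent under every NRMI law.*

### 3.1. Upper and lower bounds

Consider a deterministic sequence of admissible samples with $n\to\infty$, and partitions $\mathbb X=B_1\cup B_2$ that may depend on the sample. Let $n^{(j)}$ be the number of observations in $B_j$. Define $\ell_j$ as in (1), using only those observations and the restriction of ν to $\mathbb R^+\times B_j$, so that $\ell=\ell_1+\ell_2$. We suppose that there are numbers $v_n$ and $I_n$, with $I_n\to\infty$ and $I_n=o(n)$, such that

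**(A1)** $n^{(1)}/n\to p\in(0,1)$;

**(A2)** the posterior law of $\sqrt{I_n}(V_n-v_n)$ converges in total variation to $\mathrm N(0,1)$;

**(A3)** $\sup_{|v-v_n|\le1}\{|\ell_j'(v)|+|\ell_j''(v)|\}=O(I_n)$ for $j=1,2$.

Conditions (A2) and (A3) are verified for concrete classes in section 3.2. The main result is the following.

**Theorem 2**

*Assume (M), $D=\infty$ and (A1)–(A3). Put $S_n=\sqrt{n/I_n}$ and $b=\sqrt{p(1-p)}$, and let $m_n/S_n\to\lambda\in[0,\infty)$.*

(i) *If $\lambda=0$, then $d_n(m_n)\to1$.*

(ii) *If $\lambda>0$, then*
$$\frac{3\,\mathrm e^{-\lambda/b}}{10\sqrt{1+\lambda/b}}\ \le\ \liminf_n d_n(m_n)\ \le\ \limsup_n d_n(m_n)\ \le\ 4(1+\sqrt\lambda)\,\mathrm e^{-2\lambda}.$$
*The upper bound is achieved by mixtures of the laws $\Pi_{n,v}$.*

*Consequently, $N_n(\varepsilon)\asymp S_n$ for every $\varepsilon\in(0,1)$. Moreover, as $\varepsilon\to0$,*
$$b\log\tfrac1\varepsilon-O\big(\log\log\tfrac1\varepsilon\big)\le\liminf_n\frac{N_n(\varepsilon)}{S_n}\le\limsup_n\frac{N_n(\varepsilon)}{S_n}\le\tfrac12\log\tfrac1\varepsilon+O\big(\log\log\tfrac1\varepsilon\big).\tag{4}$$
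*For $p=1/2$ the leading terms on the two sides coincide.*

The quantity $S_n$ is the posterior spread of $V_n$ in units of $n^{-1/2}$. With $o(S_n)$ components, every mixture is asymptotically singular to the posterior. With $\lambda S_n$ components, the best error decays exponentially in λ. For $p=1/2$, no other NRMIs yield a better exponent than the components of (2). The nodes achieving this exponent are not equally spaced: their density follows a semicircle centred at $v_n$.

A split with $p=1/2$ exists whenever $\max_in_i=o(n)$. It also exists, almost surely, for i.i.d. data from any distribution that gives mass $1/2$ to some set.

### 3.2. Regularly varying intensities

Let θ be positive and twice continuously differentiable in $s$, and write $a=-s\,\partial_s\log\theta$ and $\dot a=s\,\partial_sa$. Consider the following condition, which allows non-homogeneous intensities and slowly varying factors.

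**(R)** There are $\sigma\in(0,1)$, $c_0,C_0>0$ and $r\ge1$ such that $a\ge c_0$ and $a+|\dot a|\le C_0(1+s^r)$ for all $(s,x)$. Moreover, $\sup_x\{|a(s,x)-\sigma|+|\dot a(s,x)|\}\to0$ as $s\to0$.

**Proposition 2**

*Condition (R) implies (M) and $D=\infty$. In addition, (A2) and (A3) hold, for any choice of the partitions, in each of the following cases.*

(a) *Condition (R) holds, $k=o(n)$ and $\psi(n)=O(k)$. One may then take $I_n=\sigma^2k$. Under (R), both restrictions on $k$ hold almost surely for data drawn from the model.*

(b) *The prior is that of example 1 and $k=o(n)$. One may then take $I_n=-\ell''(v_n)$, with $v_n$ the maximizer of $\ell$, and $I_n\asymp\max\{k,n^{\sigma/(1+\sigma)}\}$.*

In case (a), under (A1) with $p=1/2$, (4) gives
$$N_n(\varepsilon)\sim\frac1{2\sigma}\sqrt{\frac nk}\,\log\frac1\varepsilon\qquad(n\to\infty,\text{ then }\varepsilon\to0).$$
For data from the model no balance is needed to obtain the order.

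**Corollary 1**

*Assume (R), and let the data be drawn from the model. Almost surely, for every $\varepsilon\in(0,1)$,*
$$N_n(\varepsilon)\asymp\sqrt{n/k}=n^{(1-\sigma)/2+o(1)}.$$

Since σ can be arbitrarily small, the exponent $1/2$ in theorem 1(iii) cannot be lowered for the whole class of NRMIs.

*Example 1 (continued).* Here $a=\sigma+\beta s$, so (R) holds. For any samples satisfying (A1) and $k=o(n)$,
$$N_n(\varepsilon)\asymp\min\big\{\sqrt{n/k},\ n^{1/(2+2\sigma)}\big\}.$$
The regime changes at $k\asymp n^{\sigma/(1+\sigma)}$. The same threshold was found by Catalano & Lavenant (2025) for the merging of this posterior with a Dirichlet one. For data from a normalized inverse-Gaussian model, the number of components is of order $n^{1/4}$.

## 4. Asymptotic conjugacy

We now ask when the latent variable can be dispensed with in large samples. Under (M) the answer depends only on (3), and there is no intermediate behaviour.

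**Theorem 3**

*Assume (M), and let the data be drawn from the model.*

(i) *If $D<\infty$, then $\int\|\Pi_{n,v}-\Pi_n\|\,f_n(v)\,\mathrm dv\to0$ almost surely. In particular, $d_n(1)\to0$ almost surely.*

(ii) *If $D=\infty$, then $d_n(m)\to1$ in probability for every fixed $m$.*

In the first case, a single posterior draw of $U_n$ can be plugged in once and for all. Thus, although exact conjugacy is exceptional, asymptotic conjugacy holds for a large class of priors. For instance, take $H$ finite and $\theta(s)=\mathrm e^{-s}\log^\alpha(\mathrm e+1/s)$, with $\alpha>0$. Then (3) converges together with $\int^\infty y^{\alpha-2}\mathrm dy$, so these priors are asymptotically conjugate exactly when $\alpha<1$.

*Example 2 (continued).* Frullani's formula gives
$$D=\int_{\mathbb X}\int_0^\infty\big(\mathrm e^{-\beta(x)s/2}-\mathrm e^{-\beta(x)s}\big)^2\frac{\mathrm ds}s\,H(\mathrm dx)=H(\mathbb X)\log\frac98.$$
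Whatever the function β, the extended Gamma NRMI is asymptotically conjugate if and only if $H$ is finite.

## 5. Concluding remarks

The bounds in theorem 1(i) do not depend on the sample, so they can be integrated against any distribution of $\boldsymbol X$. They therefore carry over to hierarchical mixture models, in which $\boldsymbol X$ is unobserved. The continuous latent variable in samplers such as those of Favaro & Teh (2013) can then be given a lattice support, with a known effect on the target distribution.

Three limitations should be kept in mind. Theorem 2 lets $n\to\infty$ before $\varepsilon\to0$. It identifies the constant in (4) only for $p=1/2$, and otherwise places it between $b$ and $1/2$. Finally, the lower bounds use the small atoms of $\tilde P$, so they concern total variation and make no claim about weaker metrics.

## Appendix: Proofs

Throughout, $\Gamma_j$ is a Gamma variable with shape $j$ and unit scale. The density of $\log\Gamma_n$ is $g_n(t)=\exp(nt-\mathrm e^t)/\Gamma(n)$, which is unimodal with mode $\log n$. We begin with two lemmas.

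**Lemma 1**

(a) *For every admissible sample and every $v$,*
$$f_n(v)\,M_{n,v}(\mathrm d\xi)=g_n(v+\log\xi(\mathbb X))\,M_n(\mathrm d\xi).\tag{5}$$
*In particular, a posteriori $V_n=\log\Gamma_n-\log T$, with $\Gamma_n$ independent of $\tilde\mu$.*

(b) *For $h>0$, $0<\alpha<\pi/2$ and every $t$,*
$$\Big|\sum_{j\in\mathbb Z}h\,g_n(t+jh)-1\Big|\le\frac{2(\cos\alpha)^{-n}}{\mathrm e^{2\pi\alpha/h}-1}.\tag{6}$$

*Proof.* (a) Take the product of the prior law of $\tilde\mu$ and the measures $s_i^{n_i}\rho(\mathrm ds_i\,|\,Y_i)$. Let Λ be its image under $(\xi,s_1,\dots,s_k)\mapsto\xi+\sum_is_i\delta_{Y_i}$. Comparing Laplace functionals shows that the law of $\tilde\mu^{(u)}$ has density $\mathrm e^{\psi(u)-uT}$ with respect to the prior. Hence, for $u=\mathrm e^v$,
$$\mathrm e^{\ell(v)}M_{n,v}(\mathrm d\xi)=u^n\mathrm e^{-u\xi(\mathbb X)}\Lambda(\mathrm d\xi).$$
Integrating in $v$ gives $(\int\mathrm e^\ell)M_n(\mathrm d\xi)=\Gamma(n)\xi(\mathbb X)^{-n}\Lambda(\mathrm d\xi)$. The two identities yield (5).

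(b) The Fourier transform of $g_n$ is $\Gamma(n+\mathrm i\omega)/\Gamma(n)$. Rotating the ray in Euler's integral by the angle $\alpha\operatorname{sign}\omega$ bounds its modulus by $\mathrm e^{-\alpha|\omega|}(\cos\alpha)^{-n}$. Since $g_n$ is a Schwartz function, Poisson's summation formula applies. Summing the bound over $\omega=2\pi l/h$, $l\neq0$, gives (6). ∎

**Lemma 2**

*Let $Z,A_1,A_2$ be real random variables with $\mathbb P(\max_j|A_j-Z-c_j|>w)\le\eta$, for some constants $c_1,c_2$ and $w>0$. Let $Q$ be a mixture of $m$ product laws on $\mathbb R^2$, and let $0<t<1$. Then*
$$\|\mathrm{Law}(A_1,A_2)-Q\|\ge1-\eta-3t-\sup_F\mathbb P(Z\in F),$$
*where $F$ ranges over unions of at most $m/t$ intervals of length $4w$.*

*Proof.* We may take $c_1=c_2=0$. Partition $\mathbb R$ into half-open cells of length $2w$. Call a cell heavy if the first marginal of some component gives it mass greater than $t$. There are at most $m/t$ heavy cells.

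Let $E$ be the set of $(x,y)$ such that $|x-y|\le2w$ and $x$ lies in no heavy cell. For fixed $y$, the section of $E$ is contained in three non-heavy cells, so $Q(E)\le3t$. On the other hand, if $\max_j|A_j-Z|\le w$, then $(A_1,A_2)\in E$ unless $Z$ is within $w$ of a heavy cell. ∎

*Proof of theorem 1.* Take $\alpha=\min\{1,\sqrt{L/n}\}$, so that $h=\pi\alpha/L$. Since $-\log\cos\alpha\le\alpha^2$ on $[0,1]$, the right-hand side of (6) is at most $2\mathrm e^L/(\mathrm e^{2L}-1)=\Delta$. Multiplying (5) by $h$ and summing over the lattice proves (i).

Let $\mathcal V$ be the interval in (ii). The average of $\sum_{v\in(c+h\mathbb Z)\cap\mathcal V}hf_n(v)$ over $c\in[0,h)$ equals $\int_{\mathcal V}f_n$. For some $c$ the sum is therefore at least $1-\eta$, and it has at most $1+w/h$ terms. By the upper bound in (i), the corresponding remainder $M'$ is non-negative. Its mass is at most $1-(1-\eta)/(1+\Delta)\le\Delta+\eta$. Rescaling the weights to sum to one gives a mixture within that distance of $M_n$, and passing to $\tilde P$ cannot increase the distance.

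For (iii), Doob's maximal inequality gives
$$\mathbb P\Big(\sup_n\mathbb P(|\log T|>C\,|\,X_1,\dots,X_n)>\eta\Big)\le\mathbb P(|\log T|>C)/\eta.$$
Thus the posterior laws of $\log T$ are almost surely tight. By lemma 1(a), so are those of $V_n-\log n$. Apply (ii) with $\Delta=\eta=\varepsilon/2$. ∎

*Proof of proposition 1.* We construct a measurable map $\mathsf g$ from finite measures to $[0,\infty]$ with three properties:

- $\mathsf g(c\xi)=c\,\mathsf g(\xi)$ for all $c>0$;
- $\mathsf g$ is unchanged when finitely many atoms are added, removed or resized;
- $\mathsf g(\tilde\mu)=1$ almost surely under the prior.

The intensity $\nu_c$ of $c\tilde\mu$ corresponds to $\theta_c(s,x)=\theta(s/c,x)$, which is non-decreasing in $c$. Put
$$D(c)=\iint\big(\sqrt{\theta_c}-\sqrt\theta\big)^2\,\frac{\mathrm ds}s\,\mathrm dH.$$
Then $D(2)=D$, and $D(c)$ is non-decreasing for $c\ge1$. The triangle inequality and scale invariance of $\mathrm ds/s$ give $D(c^j)\le j^2D(c)$. Hence $D(q)=\infty$ for every $q>1$.

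Fix $q>1$ and let $\varphi=1-\sqrt{\theta/\theta_q}\in[0,1]$, with $\varphi=0$ where $\theta_q=0$. Then $\int\varphi^2\mathrm d\nu_q=D(q)=\infty$ and $\varphi(\theta_q-\theta)\ge\varphi^2\theta_q$. Choose $\epsilon_j\downarrow0$ such that the finite numbers $D_j=\int_{s>\epsilon_j}\varphi^2\mathrm d\nu_q$ satisfy $D_j\ge2^j$. Define
$$Z_j(\xi)=\sum_{x:\,\xi\{x\}>\epsilon_j}\varphi(\xi\{x\},x),\qquad e_j=\int_{s>\epsilon_j}\varphi\,\mathrm d\nu,$$
$$E_q=\Big\{\xi:\ \limsup_j\frac{Z_j(\xi)-e_j}{D_j}\le\frac12\Big\}.$$
Since $\varphi\le1$ and $D_j\to\infty$, membership in $E_q$ is unaffected by changing finitely many atoms.

As $H$ is non-atomic, the atoms of $\tilde\mu$ correspond one-to-one to the points of $\tilde N$. So $Z_j(\tilde\mu)$ has mean $e_j$, while $Z_j(q\tilde\mu)$ has mean at least $e_j+D_j$. Both have variance at most $D_j$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\tilde\mu\in E_q$ and $q\tilde\mu\notin E_q$ almost surely. Because $\nu_c$ increases with $c$, thinning and superposition extend this conclusion. For each $c\le1$ we have $c\tilde\mu\in E_q$ almost surely, and for each $c\ge q$ we have $c\tilde\mu\notin E_q$ almost surely.

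Now set
$$\mathsf g_q(\xi)=\inf\big\{c>0:\ \mathrm{Leb}\{c'\in(0,c):\xi/c'\in E_q\}>0\big\}.$$
This map is measurable and has the first two properties. Fubini's theorem gives $1/q\le\mathsf g_q(\tilde\mu)\le1$ almost surely. Therefore $\mathsf g=\limsup_l\mathsf g_{1+1/l}$ has all three.

Define $T_B(P)=P(B)/\mathsf g(P)$ if $0<\mathsf g(P)<\infty$, and $T_B(P)=0$ otherwise. The posterior $M_n$ is absolutely continuous with respect to the measure Λ of lemma 1, which adds finitely many atoms to a prior draw. Thus $\mathsf g(\tilde\mu)=1$ under $M_n$, and (i) follows by homogeneity.

For (ii) we use the decomposition of Kingman (1967). A finite completely random measure $\tilde\xi$ is the sum of a deterministic measure, countably many independent fixed jumps, and an independent Poisson part. The Poisson part has finitely many jumps above each positive level, and we split it into independent blocks by jump size. Removing finitely many blocks and fixed jumps does not alter $\mathsf g(\tilde\xi)$. By Kolmogorov's zero–one law, $\mathsf g(\tilde\xi)$ is almost surely a constant $g_0$. If $0<g_0<\infty$, the pair $(T_B,T_{B^c})$ evaluated at $\tilde\xi/\tilde\xi(\mathbb X)$ equals $(\tilde\xi(B),\tilde\xi(B^c))/g_0$. Otherwise it equals $(0,0)$. In both cases the coordinates are independent. ∎

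*Proof of theorem 2.* All probabilities below are posterior probabilities.

*Step 1: the upper bound.* For $\lambda\le1/2$ the bound exceeds one, so let $\lambda>1/2$. Put
$$R=2\sqrt\lambda,\qquad R_0=\sqrt{R^2-2},\qquad y(z)=\frac{\sqrt{R^2-z^2}}{2\pi}.$$
Since $\int_{-R}^Ry=\lambda$, there is a step function $y_0\ge y$ on $[-R_0,R_0]$ with finitely many steps and $\int y_0<\lambda$.

For a step with value $y_*$ on an interval $\mathcal I$, let $h=1/(y_*\sqrt n)$. Take as nodes the points $v\in h\mathbb Z$ with $\sqrt{I_n}(v-v_n)\in\mathcal I$, and write $h_v=h$. The total number of nodes is $S_n\int y_0+O(1)$, which is at most $m_n$ for large $n$. By (5), the measure $\sum_vh_vf_n(v)M_{n,v}$ has density
$$G_n=\sum_vh_v\,g_n(v+\log T)$$
with respect to $M_n$. After rescaling to mass one, it lies within distance $\mathbb E|G_n-1|$ of $M_n$.

Apply (6) with $\alpha=2\pi y_*/\sqrt n$. The sum over the whole lattice of a step differs from one by at most $1/\sinh(2\pi^2y_*^2)+o(1)$, uniformly in $T$. In particular, $G_n$ is uniformly bounded.

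By lemma 1(a), (A2) and $I_n=o(n)$, the variable $\zeta_n=\sqrt{I_n}(\log n-\log T-v_n)$ converges in law to $\mathrm N(0,1)$. Fix $\eta>0$. By unimodality of $g_n$, the points of a lattice with $|\sqrt{I_n}(v-v_n)-\zeta_n|\ge\eta$ contribute at most
$$\mathbb P\big(|\log(\Gamma_n/n)|\ge\eta/\sqrt{I_n}-h\big)=o(1).$$
Suppose that $\zeta_n$ is at distance at least η from the endpoints of all steps. Then $|G_n-1|\le1/\sinh(2\pi^2y(\zeta_n)^2)+o(1)$ if $|\zeta_n|<R_0$, and $|G_n-1|\le1+o(1)$ otherwise.

On $[-R_0,R_0]$ we have $2\pi^2y(z)^2=(R^2-z^2)/2\ge1$, and $1/\sinh x\le2.32\,\mathrm e^{-x}$ for $x\ge1$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\limsup_n\mathbb E|G_n-1|\le2.32\,\frac{2R}{\sqrt{2\pi}}\,\mathrm e^{-R^2/2}+\mathrm e^{-R_0^2/2}\le4(1+\sqrt\lambda)\,\mathrm e^{-2\lambda}.$$

*Step 2: the two masses.* Write $p_1=p$, $p_2=1-p$ and $T_j=\tilde\mu(B_j)$. Put $\alpha_j=n^{(j)}-\ell_j'(v_n)$, so that $\alpha_j\sim p_jn$ by (A1) and (A3). Given $V_n=v$, the variables $T_1,T_2$ are independent. With $u=\mathrm e^v$ and $z>-1$,
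$$\log\mathbb E\big[\mathrm e^{-zuT_j}\,|\,V_n=v\big]=-n^{(j)}\log(1+z)+\ell_j(v+\log(1+z))-\ell_j(v).$$
Take $z=t/\sqrt{\alpha_j}$ with $t\in\mathbb R$ fixed, and let $|v-v_n|\le C/\sqrt{I_n}$. By (A3), the last two terms add up to
$$\ell_j'(v_n)\log(1+z)+O\big(I_n(|v-v_n|+|z|)|z|\big),$$
and the remainder is $O(\sqrt{I_n/n})$. Therefore
$$\log\mathbb E\big[\mathrm e^{-t(uT_j-\alpha_j)/\sqrt{\alpha_j}}\,|\,V_n=v\big]=\alpha_j\{z-\log(1+z)\}+o(1)\to t^2/2.$$
By the delta method, the conditional law of $W_j=-\sqrt n\log(U_nT_j/\alpha_j)$ converges weakly to $\mathrm N(0,1/p_j)$. The convergence is uniform over $|v-v_n|\le C/\sqrt{I_n}$, for each $C$.

Define $Z=\sqrt n(V_n-v_n)$ and
$$A_j=-\sqrt n\log(\mathrm e^{v_n}T_j/\alpha_j)=Z+W_j.$$
By (A2), the law of $Z$ is within $o(1)$ of $\mathrm N(0,S_n^2)$ in total variation. By proposition 1(i), $A_j$ is a function of $T_{B_j}(\tilde P)$, which we extend by zero where $T_{B_j}=0$. By proposition 1(ii), these functions map any mixture of $m$ NRMI laws to a mixture of $m$ product laws. It thus suffices to bound from below the distance between $\mathrm{Law}(A_1,A_2)$ and mixtures of $m_n$ product laws.

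*Step 3: proof of (i).* The $W_j$ are tight, so lemma 2 applies with any $\eta>0$, a fixed $w=w(\eta)$ and all large $n$. For the sets $F$ in that lemma, uniformly,
$$\mathbb P(Z\in F)\le\frac{4wm_n}{t\sqrt{2\pi}\,S_n}+o(1)\to0.$$
Hence $\liminf d_n(m_n)\ge1-\eta-3t$, with η and $t$ arbitrary.

*Step 4: the lower bound in (ii).* Let γ be the $\mathrm N(0,\kappa)$ density, with $\kappa=b\lambda$. To a law $Q$ on $\mathbb R^2$ associate the operator $K_Q$ on $L^2(\mathbb R)$ with kernel
$$K_Q(\omega,\omega')=\sqrt{\gamma(\omega)\gamma(\omega')}\int\mathrm e^{\mathrm i\omega x-\mathrm i\omega'x'}\,Q(\mathrm dx,\mathrm dx').$$
It is an average of rank-one operators of trace norm one. Consequently,
$$\|K_Q-K_{Q'}\|_{\rm tr}\le2\|Q-Q'\|.\tag{7}$$
A product law gives an operator of rank at most one. A mixture of $m$ product laws thus gives an operator of rank at most $m$.

Let $K_n$ be the operator of $\mathrm{Law}(A_1,A_2)$, and let $\chi_j(\cdot\,|\,v)$ be the conditional characteristic function of $W_j$. By conditional independence, $K_n$ is the mean of the rank-one operator formed from the two vectors
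$$\mathrm e^{\mathrm i\omega Z}\chi_j(\omega\,|\,V_n)\sqrt{\gamma(\omega)},\qquad j=1,2,$$
each of norm at most one. By step 2, (A2) and dominated convergence, replacing $\chi_j$ by $\mathrm e^{-\omega^2/(2p_j)}$ changes these vectors by $o(1)$ in mean norm. It therefore changes $K_n$ by $o(1)$ in trace norm. Replacing the law of $Z$ by $\mathrm N(0,S_n^2)$ costs a further $o(1)$. Hence $\|K_n-K_n^0\|_{\rm tr}\to0$, where
$$K_n^0(\omega,\omega')=(2\pi\kappa)^{-1/2}\exp\big(-q_1\omega^2-q_2\omega'^2+S_n^2\omega\omega'\big),$$
with $q_j=(S_n^2+c_j)/2$ and $c_j=1/p_j+1/(2\kappa)$.

Unitary dilations of the two variables preserve singular values. They turn this kernel into
$$(2\pi\kappa)^{-1/2}(q_1q_2)^{-1/4}\exp(-x^2-x'^2+2\varrho xx'),\qquad\varrho=\frac{S_n^2}{2\sqrt{q_1q_2}}\in(0,1).\tag{8}$$
Mehler's formula for the orthonormal Hermite functions $\mathsf h_l$ reads
$$\sum_{l\ge0}r^l\,\mathsf h_l(x)\mathsf h_l(x')=\frac1{\sqrt{\pi(1-r^2)}}\exp\Big(\frac{4rxx'-(1+r^2)(x^2+x'^2)}{2(1-r^2)}\Big).$$
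Choose $r_n\in(0,1)$ with $2r_n/(1+r_n^2)=\varrho$. Up to a common dilation, (8) is a positive multiple of this kernel with $r=r_n$. Its singular values are thus $t_n(1-r_n)r_n^l$, $l\ge0$, where its trace is
$$t_n=(2\pi\kappa)^{-1/2}(q_1q_2)^{-1/4}\sqrt{\pi/\{2(1-\varrho)\}}.$$

Put $c=c_1+c_2=b^{-2}+\kappa^{-1}$. Since $S_n\to\infty$, we have $1-\varrho\sim c/(2S_n^2)$. Also $1-\varrho=(1-r_n)^2/(1+r_n^2)$. It follows that
$$S_n(1-r_n)\to\sqrt c,\qquad t_n\to(\kappa c)^{-1/2}=(1+\lambda/b)^{-1/2}.$$
By the Schmidt–Mirsky theorem, the trace-norm distance from an operator to those of rank at most $m$ is the sum of its singular values beyond the $m$ largest. For $K_n^0$ this sum is $t_nr_n^m$. Combining this with (7),
$$2\liminf_nd_n(m_n)\ge\lim_nt_nr_n^{m_n}=(1+\lambda/b)^{-1/2}\,\mathrm e^{-\lambda\sqrt c}.$$
Finally, $\lambda\sqrt c=(\lambda/b)\sqrt{1+b/\lambda}\le\lambda/b+1/2$ and $\mathrm e^{-1/2}/2>3/10$.

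*Step 5: the consequences.* If the upper bound in (ii) is below ε, then $\limsup N_n(\varepsilon)/S_n\le\lambda$. If the lower bound is above ε, then $\liminf N_n(\varepsilon)/S_n\ge\lambda$, because $d_n$ is non-increasing. Solving for λ gives (4), and also $N_n(\varepsilon)=O(S_n)$ for every ε. By (i), no subsequence can have $N_n(\varepsilon)/S_n\to0$ when $\varepsilon<1$. ∎

*Proof of proposition 2.* Since $a\ge c_0$, θ decreases in $s$ and $\theta(2s,x)\le2^{-c_0}\theta(s,x)$. Thus (M) holds, and $D\ge(1-2^{-c_0/2})^2\,\nu(\mathbb R^+\times\mathbb X)=\infty$.

(a) The function $\bar\theta(s)=\int\theta(s,x)H(\mathrm dx)$ is finite, because it is monotone and $\psi<\infty$. As $a\to\sigma$ uniformly in $x$, it is regularly varying at zero with index $-\sigma$. Karamata's theorems (Bingham *et al.*, 1987, chapter 1) give
$$u^j|\psi^{(j)}(u)|\sim\Gamma(j-\sigma)\bar\theta(1/u)\quad(j=1,2),\qquad u\psi'(u)\sim\sigma\psi(u).$$
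So ψ is regularly varying with index σ and, as $v\to\infty$,
$$\partial_v\psi(\mathrm e^v)\sim\sigma\psi(\mathrm e^v),\qquad\partial_v^2\psi(\mathrm e^v)\sim\sigma^2\psi(\mathrm e^v).\tag{9}$$
Define $u_*$ by $\psi(u_*)=k$. The assumption $\psi(n)=O(k)$ implies $k\to\infty$ and, by regular variation, $n=O(u_*)$.

Let $\varphi_i(v)=\log\mathbb E\,\theta(\mathrm e^{-v}\Gamma_{n_i},Y_i)$. Then $\ell(v)=\sum_i\varphi_i(v)-\psi(\mathrm e^v)$ up to a constant. The monotonicity of θ and the growth bound in (R) justify differentiating twice under the expectation. This yields
$$\varphi_i'(v)=\mathbb E\,a(J_i,Y_i),\qquad\varphi_i''(v)=\operatorname{Var}a(J_i,Y_i)-\mathbb E\,\dot a(J_i,Y_i),$$
where $J_i$ is the jump under $M_{n,v}$.

The law of $J_i$ has a decreasing density with respect to that of $\Gamma_{n_i}/u$, where $u=\mathrm e^v$. So $J_i$ is stochastically smaller, and
$$\sum_i\mathbb EJ_i^{2r}\le C\sum_i(n_i/u)^{2r}\le C(n/u)^{2r}.$$
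For every $\eta'>0$, condition (R) gives $|a-\sigma|+(a-\sigma)^2+|\dot a|\le\eta'+C_{\eta'}s^{2r}$. Fix $0<\eta<\mathrm e^{-2}$ with $\eta^\sigma<c_0/4$, and put $v_-=\log(\eta u_*)$. Uniformly in $v\ge v_-$, we obtain
$$\sum_i\big(|\varphi_i'(v)-\sigma|+|\varphi_i''(v)|\big)=o(k).\tag{10}$$
Together with (9), this gives, uniformly in $v\ge v_-$,
$$\ell'(v)=\sigma k-(\sigma+o(1))\psi(\mathrm e^v)+o(k),\qquad\ell''(v)=-(\sigma^2+o(1))\psi(\mathrm e^v)+o(k).$$

For large $n$ it follows that $\ell''\le-c_1k$ on $[v_-,\infty)$, for some $c_1>0$. It also follows that $\ell'$ has a zero $v_n=\log u_*+o(1)$. With $I_n=\sigma^2k$,
$$\ell(v_n+z/\sqrt{I_n})-\ell(v_n)\to-z^2/2\qquad\text{for each }z,$$
and we have the Gaussian bound $\ell(v)-\ell(v_n)\le-c_1k(v-v_n)^2/2$ on $[v_-,\infty)$.

For $v<v_-$, concavity of ψ gives $\ell'(v)\ge c_0k-\psi(\eta u_*)\ge c_0k/2$. Since $v_n-v_-\ge1$, we get
$$\sqrt{I_n}\int_{-\infty}^{v_-}\mathrm e^{\ell(v)-\ell(v_n)}\,\mathrm dv=O\big(\mathrm e^{-c_1k/2}\big).$$
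Dominated convergence and Scheffé's lemma now prove (A2).

For (A3), note that $t\mathrm e^{-t}$ and $|t-t^2|\mathrm e^{-t}$ are bounded by a multiple of $1-\mathrm e^{-t}$. Thus the first two $v$-derivatives of the Laplace exponent restricted to $B_j$ are $O(\psi(\mathrm e^v))$, which is $O(k)$ for $|v-v_n|\le1$. By (10), the same holds for the corresponding partial sums of the $\varphi_i$.

Finally, let the data come from the model, and put $\bar\nu(y)=\nu((y,\infty)\times\mathbb X)$. By the Poisson strong law, the number of weights of $\tilde P$ exceeding $y$ is almost surely equivalent to $\bar\nu(Ty)$ as $y\to0$. Karlin's theorem states that, if this count is regularly varying with index $-\sigma$, then $k$ is almost surely equivalent to $\Gamma(1-\sigma)$ times its value at $y=1/n$ (Karlin, 1967; Gnedin *et al.*, 2007). Since $\psi(u)\sim\Gamma(1-\sigma)\bar\nu(1/u)$,
$$k\sim T^{-\sigma}\psi(n)\quad\text{almost surely},\tag{11}$$
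and both restrictions on $k$ follow.

(b) With $u=\mathrm e^v$, direct calculation gives
$$\ell'(v)=\frac{n\beta+\sigma ku}{u+\beta}-\vartheta u(u+\beta)^{\sigma-1},$$
$$-\ell''(v)=\frac{(n-\sigma k)\beta u}{(u+\beta)^2}+\vartheta u(\sigma u+\beta)(u+\beta)^{\sigma-2}.$$
So $\ell$ is strictly concave. Its maximizer $v_n=\log u_n$ solves $n\beta/u_n+\sigma k=\vartheta(u_n+\beta)^\sigma$. Hence $u_n\to\infty$ and
$$I_n=-\ell''(v_n)\asymp u_n^\sigma\asymp\max\{k,n^{\sigma/(1+\sigma)}\}=o(n).$$
The derivative of $\log(-\ell'')$ is uniformly bounded, so $\ell(v_n+z/\sqrt{I_n})-\ell(v_n)\to-z^2/2$. By concavity these functions are eventually bounded by $C-|z|$, and (A2) follows as before. The same formulae hold for $\ell_j$, with $n$, $k$ and ϑ replaced by their counterparts in $B_j$. Each term is $O(u_n^\sigma)$ on $|v-v_n|\le1$, which proves (A3). ∎

*Proof of corollary 1.* Under (M), $\rho(\cdot\,|\,x)$ has infinite mass unless it vanishes. Since $H$ is non-atomic, there is a fixed partition $B_1,B_2$ such that both $\mathbb R^+\times B_j$ have infinite ν-measure. For this partition $0<\tilde P(B_1)<1$ almost surely, and (A1) holds with $p=\tilde P(B_1)$ by the strong law. Now apply theorem 2, proposition 2(a) and (11). ∎

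*Proof of theorem 3(i).* Let $D(c)$ be as in the proof of proposition 1. For $1\le c\le2$ its integrand is dominated by that of $D(2)=D$. A monotone function is almost everywhere continuous, so $D(c)\to0$ as $c\downarrow1$. The Hellinger affinity between the Poisson laws with intensities $\nu_c$ and ν equals $\mathrm e^{-D(c)/2}$ (Leskelä, 2024, theorem 5.3). Thus the law of $(\tilde P,\log T+h)$ tends in total variation to that of $(\tilde P,\log T)$ as $h\downarrow0$.

Averaging over $h\in[0,h_0]$ produces a law that is absolutely continuous with respect to $\mathrm{Law}(\tilde P)\otimes\mathrm{Leb}$. This property survives the limit $h_0\to0$. Hence $\log T$ has a conditional density $\phi_P\in L^1(\mathbb R)$ given $\tilde P=P$. The data are conditionally independent of $T$ given $\tilde P$, so almost surely this is also its conditional density under $M_n$.

Let $(\mathcal G_n\phi)(v)=\int g_n(v+t)\phi(t)\,\mathrm dt$, which defines a contraction of $L^1(\mathbb R)$. Put $\bar\phi_n=\int\phi_P\,\Pi_n(\mathrm dP)$. By (5),
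$$f_n(v)\Pi_{n,v}(\mathrm dP)=(\mathcal G_n\phi_P)(v)\,\Pi_n(\mathrm dP),\qquad f_n=\mathcal G_n\bar\phi_n.$$
Therefore, for any fixed $\phi\in L^1(\mathbb R)$,
$$\int\|\Pi_{n,v}-\Pi_n\|f_n(v)\,\mathrm dv=\frac12\int\|\mathcal G_n(\phi_P-\bar\phi_n)\|_1\,\Pi_n(\mathrm dP)\le\int\|\phi_P-\phi\|_1\,\Pi_n(\mathrm dP).$$
Since $\tilde P$ is almost surely a function of the infinite sample, martingale convergence shows that the right-hand side tends almost surely to $\|\phi_{\tilde P}-\phi\|_1$. Letting φ range over a countable dense subset of $L^1(\mathbb R)$ completes the proof. ∎

*Proof of theorem 3(ii).* We first show that $\log T$ cannot be estimated at rate $n^{-1/2}$. Precisely, for every $C>0$ and every sequence of statistics $y_n$,
$$\pi_n:=\mathbb P\big(|\log T-y_n(\boldsymbol X)|<C/\sqrt n\big)\to0.\tag{12}$$

Fix an integer $J$ and $\epsilon>0$. Write $\tilde\mu=\tilde\mu_0+\tilde\mu_1$, where $\tilde\mu_1$ collects the jumps larger than ϵ, and put $\omega=\tilde\mu_0(\mathbb X)/T$. For $h\ge0$, let $\tilde\mu^h=\tilde\mu_0+\mathrm e^h\tilde\mu_1$. Denote its total mass by $T^h$, its normalization by $\tilde P^h$, and a sample of size $n$ from $\tilde P^h$ by $\boldsymbol X^h$. The intensity of $\tilde\mu_1$ is finite and has a density in $\log s$. By continuity of translations in $L^1$, the law of $\tilde\mu^h$ tends in total variation to that of $\tilde\mu$ as $h\to0$.

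The Kullback–Leibler divergence $\mathrm{KL}(\tilde P\,\|\,\tilde P^h)$ equals $\log\{\omega+(1-\omega)\mathrm e^h\}-(1-\omega)h$. This expression and its derivative vanish at $h=0$, and its second derivative is at most ω. It is therefore at most $\omega h^2/2$. By Pinsker's inequality, given $\tilde\mu$, the laws of $\boldsymbol X$ and $\boldsymbol X^h$ are within distance $h\sqrt{n\omega}/2$.

Take $h_i=3Ci/\sqrt n$, $i=0,\dots,J$. The two comparisons just made give, for each $i$,
$$\pi_n\le\mathbb P\big(|\log T^{h_i}-y_n(\boldsymbol X)|<C/\sqrt n\big)+\mathbb E\min\{1,\tfrac32CJ\sqrt\omega\}+o(1).$$
On $\{\omega\le1/4\}$ we have $\partial_h\log T^h\ge3/4$. The values $\log T^{h_i}$ are then more than $2C/\sqrt n$ apart, so the $J+1$ events on the right are disjoint. Averaging over $i$ yields
$$\limsup_n\pi_n\le\frac1{J+1}+\mathbb P(\omega>\tfrac14)+\mathbb E\min\{1,\tfrac32CJ\sqrt\omega\}.$$
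Since $\omega\to0$ almost surely as $\epsilon\to0$, letting $\epsilon\to0$ and then $J\to\infty$ proves (12).

Now choose $y_n$ measurably among the rationals so as to maximize, within $1/n$, the posterior probability of the open interval in (12). It follows that, for every $C$,
$$Q_n(C):=\sup_y\mathbb P\big(|\log T-y|<C/\sqrt n\ \big|\ \boldsymbol X\big)\to0\quad\text{in mean}.$$

Take the fixed partition $B_1,B_2$ used in the proof of corollary 1, which requires only (M). Put $Z=\log T$ and $A_j=\log\tilde\mu(B_j)$. Let $c_j=\log(n^{(j)}/n)$, with $c_j=0$ if $n^{(j)}=0$. By the central limit theorem given $\tilde P$, the variables
$$\sqrt n\,(A_j-Z-c_j)=\sqrt n\,\{\log\tilde P(B_j)-c_j\}$$
are tight. Hence the posterior probability $\eta_n(C)$ that one of them exceeds $C$ in absolute value satisfies $\lim_{C\to\infty}\limsup_n\mathbb E\,\eta_n(C)=0$. Proposition 1 and lemma 2, applied conditionally on $\boldsymbol X$ with $w=C/\sqrt n$, give
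$$d_n(m)\ge1-\eta_n(C)-3t-(m/t)\,Q_n(3C).$$
Let $n\to\infty$, then $C\to\infty$ and $t\to0$. ∎
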